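# Mask flow: the $\ell_0$ implicit bias of robust GAN-inversion and mask-free fine-tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust GAN-inversion (RGI) restores a grossly corrupted image by optimizing a pixel mask together with a latent code. Its relaxed version (R-RGI) also fine-tunes the generator. However, its guarantees concern global minimizers with a frozen generator, and once the generator is overparameterized, every stationary point of the R-RGI objective reproduces the corruptions. In this paper, we show that robustness can come from the training dynamics alone. We remove the sparsity penalty and run gradient flow on the generator and the mask. If the generator is affine in its parameters and its tangent kernel is the inverse of a grounded graph Laplacian, then on *every* input the flow converges to within a *universal constant factor* of the global minimum of squared parameter change plus the number of unexplained pixels. No early stopping, incoherence, randomness or bound on the corruptions is needed. The trajectory also approximates the entire nonconvex regularization path, with time acting as the inverse penalty. The result extends to wide deep pyramid networks, and no symmetric convex pixel loss has the same property. For a frozen nonlinear generator, we prove exact recovery under a gradient condition on known-mask inversion. We apply the results to (i) mask-free inpainting, where fine-tuning attains the known-mask minimax rate for the grid Laplacian prior, and (ii) pixel-wise anomaly detection, where the approximation gap vanishes outside a set proportional in size to the anomaly budget.

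## 1 Introduction

GAN-inversion restores an image $x$ by fitting it with a pre-trained generator $G$. When an unknown set of pixels is corrupted, Mou et al. (2023) propose to learn a mask $M$ during the fit:
$$\min_{\theta,M}\ \|(\mathbf 1-M)\odot(x-G(\theta))\|^2+\lambda\|M\|_1. \tag{1}$$
In RGI, $\theta$ is the latent code. They prove that if the clean image lies in the range of $G$ and is identifiable, then global minimizers of (1) recover it as $\lambda\downarrow0$. The problem is nonconvex and is solved by gradient methods, so a first question is **what gradient methods actually find**.

A second question comes from the approximation gap: real images are not in the range of the pre-trained generator. R-RGI therefore includes the generator weights in $\theta$. This raises the reported Dice scores from 0.420–0.617 to 0.745–0.810, but it has no accompanying theorem. Nor can the minimizers of (1) explain it, since an expressive generator reaches the value zero with $M=0$ and $G(\theta)=x$.

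What one wants is a small change of the pre-trained parameters $\theta_0$ that explains all but a few pixels exactly:
$$\mathrm{OPT}:=\min_\theta\ \alpha\|\theta-\theta_0\|^2+\|x-G(\theta)\|_0. \tag{2}$$
The gap may be much larger than the corruptions, so thresholding the initial residual does not solve (2). The second question is **whether mask-free fine-tuning can close the gap without overfitting**.

We address both questions by studying gradient flow on (1) with $\lambda=0$, which we call the *mask flow*. The contributions are as follows.

**Methodologically**, (i) the mask flow recovers the image and the corrupted set exactly whenever known-mask inversion satisfies a gradient-dominance condition for sufficiently large masks (Theorem 1). (ii) Our main result is that, for Markov tangent kernels, it solves (2) within a universal constant factor, although neither term of (2) appears in the training loss (Theorem 2). (iii) The same holds for wide deep pyramid networks (Theorem 3).

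**Practically**, (i) mask-free fine-tuning can match the worst-case error of inpainting with a known mask, up to a constant, and (ii) its limit gives an anomaly segmentation with no threshold to choose (Section 4).

## 2 Related literature

**GAN-inversion under corruptions.** Inversion with a known mask is due to Yeh et al. (2017), and fine-tuning with a known mask to Pan et al. (2021). For fixed generators, Dhar et al. (2018) and Yi et al. (2023) analyze the minimizers of sparse-error formulations, and Thaker et al. (2023) give a local convergence result. These works do not cover a generator that can fit the corruptions.

**Implicit robustness.** The closest work is the double overparameterization of You et al. (2020), developed for label noise by Liu et al. (2022). They write the corruption additively as $a\odot a-b\odot b$. Their analyses identify the limit, for vanishing initialization, with a *convex* program with an $\ell_1$ penalty. The observation that a ratio of learning rates acts as a regularization weight is due to You et al. Li et al. (2020) prove robustness by early stopping on clustered data, and Ali et al. (2019) compare least-squares gradient flow with the ridge path. Our benchmark is the nonconvex problem (2), which $\ell_1$ fitting can miss by a factor $\sqrt n$ on $n$ pixels (Proposition 1). We know of no earlier constant-factor $\ell_0$ guarantee for this dynamics.

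**Outlier removal.** Jointly optimized weights appear as outlier processes (Black & Rangarajan, 1996) and as lifting (Zach, 2014). Down-weighting suspicious data is also the basis of filtering (Diakonikolas et al., 2019). The conditioning factor in Theorem 1 parallels those of Axiotis & Sviridenko (2022) and Allouah et al. (2023); Theorem 2 has no such factor.

For Laplacian energies, removing a prescribed number of outliers optimally is NP-hard (Kyng et al., 2015). The penalized problem with quantized scalar values can be solved by graph cuts (Ishikawa, 2003). Our subject is what ordinary gradient training does, for any number of channels.

## 3 Robust GAN-inversion by mask flow

We first define the flow and treat a frozen generator. We then state the main result on fine-tuning and discuss its hypotheses. Proofs are in the appendices.

**Overview.** Let $r=x-G(\theta)$ and let $J(\theta)$ be the Jacobian of $G$, assumed locally Lipschitz. Gradient flow on $\frac12\|(\mathbf 1-M)\odot r\|^2$, with relative learning rate $\alpha>0$ on the mask, is
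$$\dot\theta=J(\theta)^\top\big((\mathbf 1-M)^{2}\odot r\big),\qquad \dot M_i=\alpha(1-M_i)|r_i|^2,\qquad \theta(0)=\theta_0,\quad M(0)=0. \tag{3}$$
Each pixel has a finite budget: $\int_0^\infty(1-M_i)^2|r_i|^2dt\le 1/(2\alpha)$, however large its corruption. The difficulty is to show that corrupted pixels cannot make many clean pixels spend their budgets too.

**Notation.** An image has $n$ pixels $x_i\in\mathbb R^c$, and the mask has one entry per pixel. We write $|\cdot|$ for the Euclidean norm of a pixel, $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_0$ for the number of nonzero pixels. Matrices of size $n\times n$ act on each channel separately. The symbol $\lesssim$ hides a universal constant.

### 3.1 Robust GAN-inversion

Let $x=y+s$, where $y$ is the clean image and $s$ has support $S$. For weights $v\in[0,1]^{S^c}$, the known-mask loss is $\ell_v(\theta)=\frac12\sum_{i\notin S}v_i|y_i-G_i(\theta)|^2$.

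**Theorem 1** (Exact recovery). *Let $G$ be Lipschitz. Assume that for all $\theta$, (i) $\|\nabla\ell_v(\theta)\|^2\ge\mu\|y-G(\theta)\|^2$ whenever $\sum_{i\notin S}(1-v_i)\le N$, and (ii) the rows of the Jacobian indexed by $S$ satisfy $\|J_S(\theta)\|^2\le\beta$. If*
$$2\alpha\|y-G(\theta_0)\|^2+\beta|S|<\mu N,$$
*then $G(\theta(t))\to y$, the mask converges, and $S=\{i:M_i(\infty)=1\}$.*

**Remark:** No hypothesis involves the corruption values. Assumption (i) says that known-mask inversion still works after $N$ further pixels are removed.

### 3.2 Relaxed robust GAN-inversion

An expressive generator violates assumption (i), since it can change the pixels in $S$ alone. Its prior is then expressed by the tangent kernel $K=JJ^\top$. We call a positive definite $K$ a **Markov kernel** if
$$\mathcal E(f):=\langle f,K^{-1}f\rangle=\sum_{i<j}a_{ij}|f_i-f_j|^2+\sum_i a_i|f_i|^2,\qquad a_{ij},a_i\ge0. \tag{4}$$
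The graph and its weights are arbitrary. Examples include the pixel grid with its Dirichlet Laplacian, and nonlocal similarity graphs.

Another example is the *pyramid kernel* $\sum_q\gamma_q\mathbf 1_q\mathbf 1_q^\top$, where $\gamma_q>0$ and $q$ ranges over the dyadic squares down to single pixels (Appendix C). It arises when trainable images at all resolutions are upsampled by nearest neighbors and added.

Let $\Phi_\lambda$ be the objective (1) with a proximal term:
$$\Phi_\lambda(\theta,M)=\|(\mathbf 1-M)\odot(x-G(\theta))\|^2+\lambda\|M\|_1+\lambda\alpha\|\theta-\theta_0\|^2 .$$

**Theorem 2** ($\ell_0$ implicit bias). *There is a universal constant $C$ with the following property. Let $G(\theta)=G(\theta_0)+J(\theta-\theta_0)$, where $JJ^\top$ is a Markov kernel. For every image $x$ and every $\alpha>0$, the flow (3) satisfies:*

*(i) For every $T>0$, with $\lambda=1/(\alpha T)$,*
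$$\Phi_\lambda(\theta(T),M(T))\le C\min_{\theta,M}\Phi_\lambda(\theta,M).$$

*(ii) The flow converges to a limit $(\hat\theta,\hat M)$. Each pixel has $G_i(\hat\theta)=x_i$ or $\hat M_i=1$, and*
$$\alpha\|\hat\theta-\theta_0\|^2+\|x-G(\hat\theta)\|_0\le C\cdot\mathrm{OPT}.$$

*(iii) At all times, $\|M(T)\|_1\le1100\cdot\mathrm{OPT}$.*

**Remark:** The constant is independent of the numbers of pixels and channels, the condition number of $K$, and the locations and sizes of the corruptions. By (i), a single run approximately minimizes $\Phi_\lambda$ for every $\lambda$. The limit $\lambda\downarrow0$ studied by Mou et al. corresponds to training longer.

The proof has two parts. Lemma 1 bounds the mask by comparing the flow with a reference image that is repeatedly moved to within $O(t^{-1/2})$ of the current fit. By (4), these moves only release energy. Lemma 2 bounds the parameter change by the mask, by showing that updates made at different time scales are almost orthogonal.

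The result also covers a family of deep nonlinear generators. Give pixel $i$ the code $\xi_i=(b_{\operatorname{level}(q)}\mathbf 1\{i\in q\})_q$, where $b_l>0$ and $\sum_lb_l^2=1$. Let $f_\theta$ be a fully connected tanh network of fixed depth with a linear output, in the neural tangent parameterization with Gaussian initialization $\theta_0$. For a pre-trained reconstruction $y^0$, the *pyramid network* is
$$G_i(\theta)=y^0_i+f_\theta(\xi_i)-f_{\theta_0}(\xi_i),$$
with one network per channel. Its first layer adds upsampled feature maps from all resolutions, and its other layers are $1\times1$ convolutions.

**Theorem 3** (Deep generators). *Fix a Markov kernel $K$ and $\alpha,D,\varepsilon>0$. There are $R,\eta>0$ such that the following holds for every generator with*
$$\|J(\theta_0)J(\theta_0)^\top-K\|\le\eta,\qquad \sup_{\|\theta-\theta_0\|\le R}\|J(\theta)-J(\theta_0)\|\le\eta. \tag{5}$$
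*For all $x$ with $\|x-G(\theta_0)\|\le D$, the conclusions of Theorem 2 hold for $G$ itself, with additive error $\lambda\varepsilon$ in (i) and $\varepsilon$ in (ii) and (iii). Pyramid networks satisfy (5), for a pyramid kernel $K$, with probability tending to one as the width grows.*

### 3.3 Discussions

**Connection to penalized and convex formulations.** The next result explains why we drop the penalty, use a mask, and restrict the kernel.

**Proposition 1.** *(i) If $\lambda>0$, every stationary point of (1) at which $J(\theta)$ is onto has $M=0$ and $G(\theta)=x$.*

*(ii) Let $n$ be even, $c=1$, and let $G$ be affine with the Markov kernel $I+\mathbf 1\mathbf 1^\top$. For every even convex $\varphi:\mathbb R\to\mathbb R$, the minimizer of $\frac12\|\theta-\theta_0\|^2+\sum_i\varphi(x_i-G_i(\theta))$ has worst-case approximation ratio at least $\sqrt n$ for (2).*

*(iii) There is an affine generator, whose kernel is not Markov, for which the limit of (3) has approximation ratio at least $n-1$.*

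Part (ii) gives one precise form of the intuition of Mou et al. that learning a mask is easier than learning the corruption.

**Connection to R-RGI.** The penalty in (1) changes the vector field (3) by $O(\lambda)$. By Grönwall's inequality, the penalized flow approaches the mask flow on bounded time intervals as $\lambda\downarrow0$. It therefore inherits our bounds approximately over such intervals, although its stationary points overfit. This is consistent with the limited number of fine-tuning iterations used in R-RGI.

## 4 Case study

Let $G$ be affine and let $x=y+s$, where
$$y=G(\theta^*),\qquad\|\theta^*-\theta_0\|\le B,\qquad S=\operatorname{supp}s,\qquad |S|\le n_0 .$$
Here $B$ measures the approximation gap. We set $\alpha=n_0/B^2$.

### 4.1 Mask-free inpainting

For a Markov kernel, put $\hat y=G(\hat\theta)$ and $\omega(N)=\max\{\|f\|:\|f\|_0\le N,\ \mathcal E(f)\le1\}$.

**Corollary 1.** *For a universal $C'$, we have $\|\hat y-y\|_0\le C'n_0$ and $\|\hat y-y\|\le C'B\,\omega(C'n_0)$. Every estimator, even one that is given $S$, has worst-case error at least $B\,\omega(n_0)$.*

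*Proof.* Since $\mathrm{OPT}\le2n_0$, Theorem 2 gives $\|x-\hat y\|_0\le2Cn_0$ and $\|\hat\theta-\theta_0\|\le\sqrt{2C}B$. Also $\mathcal E(\hat y-y)\le\|\hat\theta-\theta^*\|^2$. This proves the upper bounds. If $f$ attains $\omega(n_0)$, then both $G(\theta_0)\pm Bf$ are admissible clean images. Both can be corrupted on $\operatorname{supp}f$ into $G(\theta_0)$, which proves the lower bound. ∎

For the Dirichlet Laplacian on a square grid, the discrete Faber–Krahn inequality gives $\omega(N)\asymp\sqrt{\min(N,n)}$. The mask-free error is then $O(B\sqrt{n_0})$, which is the known-mask minimax rate. The error before fine-tuning can be of order $B\sqrt n$.

For arbitrary kernels, a guarantee remains available with early stopping.

**Proposition 2.** *Let $J$ be any matrix, let $\kappa\ge1$ and $\nu>0$, and let $N>10\kappa n_0$ be an integer. Suppose that $\|Jh\|^2\le\kappa\|(Jh)_{\Lambda^c}\|^2+\nu^2\|h\|^2$ for all $h$ and all pixel sets with $|\Lambda|\le N$. Then at $T=\kappa/\nu^2$ we have $\|G(\theta(T))-y\|^2\le10\kappa\nu^2B^2$.*

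### 4.2 Unsupervised pixel-wise anomaly detection

For a Markov kernel, declare $\hat S=\{i:\hat y_i\ne x_i\}$ anomalous.

**Corollary 2.** *We have $|\hat S|\le1100(n_0+|S|)$, and the missed part of the anomaly satisfies $\|s_{S\setminus\hat S}\|\le C'B\,\omega(C'n_0)$. Some anomaly of norm $B\,\omega(n_0)$ is undetectable by any method.*

*Proof.* Every pixel in $\hat S$ has $\hat M_i=1$, so Theorem 2(iii) bounds $|\hat S|$. On $S\setminus\hat S$ we have $s=\hat y-y$, so Corollary 1 applies. Finally, adding the anomaly $Bf$ above to $G(\theta_0)$ produces an admissible clean image. ∎

## 5 Conclusion

A learned multiplicative mask has an $\ell_0$ implicit bias. For Markov tangent kernels and wide pyramid networks, training without a penalty approximately solves the nonconvex problem (2), and needs no stopping rule. This accounts for how mask-free fine-tuning can close the approximation gap while remaining robust.

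The results concern gradient flow with the squared loss, and the constants are large. We do not claim that trained GANs have Markov kernels. Extending Theorem 2 to higher-order smoothness kernels, to feature learning and to Adam remains open.

## Appendix A: Basic identities and proof of Theorem 1

Multiplying images and parameters by $\sqrt\alpha$ preserves Jacobians and reduces (3) to $\alpha=1$. We assume this normalization in all appendices. Put
$$v_i=(1-M_i)^2,\quad F_i=v_ir_i,\quad L=\sum_iv_i|r_i|^2,\quad P=\sum_iv_i|r_i|^4,\quad m_i=1-v_i,\quad m=\sum_im_i .$$
For any generator,
$$\dot\theta=J^\top F,\qquad v_i(t)=\exp\Big(-2\int_0^t|r_i|^2\Big),\qquad\|\dot M\|^2=P,\qquad\dot L=-2\|\dot\theta\|^2-2P .$$
Thus $v_i$ and $L$ are nonincreasing, the flow exists for all time, and $\|M\|_1\le m\le n$. Integration, by parts for the last bound, gives
$$m(T)=2\int_0^TL\,dt,\qquad TL(T)\le\frac{m(T)}2,\qquad\int_0^Tt\,(\|\dot\theta\|^2+P)\,dt\le\frac{m(T)}4. \tag{6}$$
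By Cauchy–Schwarz,
$$\Big|\int_a^bF_i\Big|^2\le(b-a)\,v_i(a)\int_a^bv_i|r_i|^2,\qquad\int_a^bv_i|r_i|^2=\frac{v_i(a)-v_i(b)}2. \tag{7}$$

**Proof of Theorem 1.** Let $e=y-G(\theta)$, and split $L=L_S+L_{S^c}$ and $m=m_S+m_{S^c}$ by pixels. We have $\dot\theta=a+b$, where $a=-\nabla\ell_v$ and $b=J_S^\top F_S$. While $m_{S^c}\le N$,
$$\dot L_{S^c}\le-2\langle a,a+b\rangle\le-\|a\|^2+\|b\|^2\le-\mu\|e\|^2+\beta L_S .$$
Since $\int L_S\le|S|/2$, it follows that
$$m_{S^c}(t)\le2\int_0^t\|e\|^2\le\frac{2\|e(0)\|^2+\beta|S|}{\mu}<N .$$
By continuity this holds for all $t$. Then $\mu\|e\|^2\le\|J\|^2L\to0$ by (6).

For $i\in S$ we have $r_i\to s_i\neq0$, so $v_i\to0$. For $i\notin S$ we have $\int_0^\infty|r_i|^2<\infty$, so $v_i$ has a positive limit. ∎

## Appendix B: Proof of Theorem 2

Subtract $G(\theta_0)$ from all images and write $u(t)=G(\theta(t))$ and $Q=K^{-1}$. Let $\mathcal E(f,h)=\langle f,Qh\rangle$. Then
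$$u(0)=0,\qquad Q\dot u=F,\qquad\mathcal E(\dot u)=\|\dot\theta\|^2,\qquad\mathcal E(u)=\|\theta-\theta_0\|^2 .$$
Fix $T$, and abbreviate $m=m(T)$ and $m_i=m_i(T)$.

Let $\Pi$ project each pixel onto a common ball centered at zero. Projections satisfy $\langle\Pi a-\Pi b,\,(a-\Pi a)-(b-\Pi b)\rangle\ge0$. Applying this to each term of (4) gives
$$\mathcal E(f)\ge\mathcal E(\Pi f)+\mathcal E(f-\Pi f). \tag{8}$$
This is the only way in which the Markov property is used.

### B.1 The mask is small

**Lemma 1.** *For every image $g$,*
$$m\le4\,\mathcal E(g)+1100\sum_i\min\{1,\,T|x_i-g_i|^2\}.$$

*Proof.* **Step 1: a moving reference image.** Let $s=x-g$, let $t_j=4^jT$ for integers $j\le0$, and let $\Pi$ have radius $H=36$. For $j\le-1$, define images $s^j$ recursively by
$$r(t_j)-s^j=t_j^{-1/2}\,\Pi\big(t_j^{1/2}(r(t_j)-s^{j-1})\big),$$
with $s^j=s$ for all sufficiently negative $j$. This is consistent, because the projection is inactive for small $t_j$. The recursion is a discrete stop operator (Krasnosel'skii & Pokrovskii, 1989) with a shrinking threshold.

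Put $\delta^j=s^j-s^{j-1}$ and $c^j=\int_{t_j}^{t_{j+1}}F$. On $[t_j,t_{j+1})$ let $e(t)=r(t)-s^j$. Then $e(0^+)=g$, and within each interval
$$\tfrac{d}{dt}\mathcal E(e)=-2L+2\langle F,s^j\rangle .$$
At $t_j$ the energy drops by at least $\mathcal E(\delta^j)$, by (8). Since the final energy is nonnegative,
$$m+\sum_j\mathcal E(\delta^j)\le\mathcal E(g)+2\sum_j\langle c^j,s^j\rangle. \tag{9}$$

Set $\sigma^j=t_j^{1/2}s^j$. Then
$$s^j=2t_j^{-1/2}(\sigma^j-\sigma^{j-1})-\delta^j .$$
For the second term, $-2\langle c^j,\delta^j\rangle\le\mathcal E(\delta^j)+\mathcal E(Kc^j)$. Since $Kc^j=\int_{t_j}^{t_{j+1}}\dot u$, Cauchy–Schwarz and (6) give
$$\sum_j\mathcal E(Kc^j)\le\log4\int_0^Tt\,\mathcal E(\dot u)\,dt\le0.35\,m .$$
For the first term we use (7) and $4\sqrt{3/2}\le5$. Thus (9) yields
$$0.65\,m\le\mathcal E(g)+5\sum_iW_i,\qquad W_i=\sum_j\sqrt{v_i(t_j)\big(v_i(t_j)-v_i(t_{j+1})\big)}\ |\sigma_i^j-\sigma_i^{j-1}|. \tag{10}$$

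**Step 2: one pixel.** Fix a pixel and suppress its index. Write $v^j=v(t_j)$, and put
$$\rho^j=t_j^{1/2}r(t_j),\qquad y^j=\rho^j-\sigma^j,\qquad\zeta^j=\rho^j-2\rho^{j-1},\qquad A=\sum_{j\le-1}v^j|\rho^j|^2 .$$
The recursion becomes $y^j=\Pi(2y^{j-1}+\zeta^j)$, so $|y^j|\le H$. Let $\Delta^j=y^j-y^{j-1}$. The variational inequality for the projection, tested at $y^{j-1}$, reads $\langle y^{j-1}+\zeta^j-\Delta^j,\Delta^j\rangle\ge0$. Equivalently,
$$3\,|\Delta^j-\zeta^j/3|^2\le|y^j|^2-|y^{j-1}|^2+|\zeta^j|^2/3 .$$

Fix $h\le-1$. Since $v^j$ is nonincreasing, summation by parts and the triangle inequality give
$$\sum_{j\ge h}v^j\big(|y^j|^2-|y^{j-1}|^2\big)\le H^2v^h,\qquad\sum_jv^j|\zeta^j|^2\le9A .$$
Moreover,
$$\sigma^j-\sigma^{j-1}=(2\rho^j-\rho^{j-1})/3-(\Delta^j-\zeta^j/3).$$
Consequently,
$$\Big(\sum_{j\ge h}v^j|\sigma^j-\sigma^{j-1}|^2\Big)^{1/2}\le2\sqrt A+H\sqrt{v^h/3}.$$
Since $\sum_{j\ge h}(v^j-v^{j+1})\le v^h$, the terms of $W$ with $j\ge h$ sum to at most
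$$2\sqrt{Av^h}+Hv^h/\sqrt3\ \le\ A/H+1.6\,Hv^h. \tag{11}$$

There are two cases.

- If $T|s_i|^2>1$, let $h\to-\infty$ in (11). This gives $W\le A/H+58$.
- If $T|s_i|^2\le1$, let $h$ be the first index with $\delta_i^h\ne0$, if there is one. Then $|\rho^h|>H-\frac12$, so $v^h\le A/(H-\frac12)^2$ and (11) is at most $2.7A/H$. For all earlier indices, or for all indices if there is no such $h$, we have $\sigma^j-\sigma^{j-1}=t_j^{1/2}s_i/2$. Those terms sum to at most $\sqrt{m_iT|s_i|^2/12}\le m_i/40+T|s_i|^2$.

In both cases,
$$W_i\le2.7A_i/H+m_i/40+58\min\{1,T|s_i|^2\}.$$

**Step 3: summation.** Since $L$ is nonincreasing,
$$\sum_iA_i=\sum_jt_jL(t_j)\le\tfrac43\int_0^TL=\tfrac23m .$$
Substituting into (10) gives
$$(0.65-0.25-0.125)\,m\le\mathcal E(g)+290\sum_i\min\{1,T|s_i|^2\},$$
which proves the lemma. ∎

### B.2 The mask controls the parameters

**Lemma 2.** $\mathcal E(u(T))\lesssim m$.

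We use a family of smoothing operators. Given a pixel set $Z$ and weights $w_i>0$ on $Z$, let $Rf$ be the minimizer of
$$\mathcal E(h)+\sum_{i\in Z}w_i|h_i-f_i|^2\qquad\text{subject to }h=f\text{ outside }Z .$$
Then $(I-R)f$ is supported on $Z$, where it equals $(Q_{ZZ}+\operatorname{diag}w)^{-1}(Qf)_Z$. We need four properties.

- **(a)** In the inner product $\mathcal E$, the operator $R$ is self-adjoint, satisfies $0\preceq R\preceq I$, and is nondecreasing in $w$.
- **(b)** $\mathcal E((I-R)f)\le\sum_{i\in Z}|(Qf)_i|^2/w_i$.
- **(c)** If $f$ is supported on $Z$, then $\mathcal E(Rf)\le\sum_{i\in Z}w_i|f_i|^2$.
- **(d)** $\max_i|(Rf)_i|\le\max_i|f_i|$.

The explicit formula gives (a) and (b). Comparison with $h=0$ gives (c). For (d), project the minimizer onto the ball of radius $\max_i|f_i|$, and use (8) and uniqueness.

*Proof of Lemma 2.* **Step 1: reduction to almost orthogonality.** Let $U$ be uniform on $[0,1]$ and put $\tau_a=2^{a-U}T$ for real $a\le0$. For $\phi\ge0$ and fixed $b\in[0,1]$,
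$$\mathbb E\sum_{j\le0}\phi(\tau_{j-b})\lesssim\int_0^T\phi(p)\,\frac{dp}p. \tag{12}$$
Let $d_j=u(\tau_j)-u(\tau_{j-1})$ for integers $j\le0$. By Cauchy–Schwarz and (6),
$$\sum_j\mathcal E(d_j)\le m/4,\qquad\mathcal E(u(T)-u(\tau_0))\le m/4 .$$
The series $u(\tau_0)=\sum_jd_j$ converges absolutely. After expanding its energy, it suffices to prove that for every $k\ge1$,
$$\mathbb E\,\Big|\sum_j\mathcal E(d_{j-k},d_j)\Big|\lesssim\sqrt k\,2^{-k/16}\,m. \tag{13}$$
Fix $k$ and let $N=\lceil2^{k/8}\rceil\ge2$. We will split each $d_j$ into a part that is pointwise bounded and a part of small energy.

**Step 2: the splitting.** Fix $j$. Put $t=\tau_j$ and $p_l=\tau_{j-1+l/N}$ for $0\le l\le N$. Then $t/2\le p_l\le t$ and $p_l-p_{l-1}\le t/N$. Let
$$Z=\{i:\ p_l|r_i(p_l)|^2>1\text{ for some }l\},$$
and let $R_l$ be the smoothing operator on $Z$ with weights $w_i=Nt\,v_i(p_l)$.

For $1\le l\le N$, put $f_l=u(p_l)-u(p_{l-1})=r(p_{l-1})-r(p_l)$. Write $f_l=f_l'+f_l''$, where $f_l'$ keeps the pixels with $|f_{l,i}|\le N^2/\sqrt t$. Then $f''_l$ is supported on $Z$. We have $d_j=\beta_j+\epsilon_j$, where
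$$\beta_j=\sum_lR_lf_l',\qquad\epsilon_j=\sum_lR_lf_l''+\sum_l(R_{l-1}-R_l)f_l+\sum_l(I-R_{l-1})f_l .$$

**Step 3: the part of small energy.** We bound the three sums in $\epsilon_j$. For the first, (c) and the monotonicity of $v$ give
$$\mathcal E(R_lf_l'')\le t^2N^{-3}\sum_iv_i(p_l)|f_{l,i}|^4\le8t^2N^{-3}\big(P(p_{l-1})+P(p_l)\big).$$
So the first sum has energy $\lesssim N^{-2}\sum_{l=0}^Np_l^2P(p_l)$.

For the second, (a) shows that the operators $D_l=R_{l-1}-R_l$ are positive semidefinite with $\sum_lD_l\preceq I$. For every $h$, Cauchy–Schwarz gives
$$\mathcal E\Big(\sum_lD_lf_l,h\Big)^2\le\sum_l\mathcal E(D_lf_l,f_l)\,\sum_l\mathcal E(D_lh,h)\le\mathcal E(h)\sum_l\mathcal E(f_l).$$
So the second sum has energy at most $\sum_l\mathcal E(f_l)\le N^{-1}\int_{t/2}^tp\,\mathcal E(\dot u(p))\,dp$.

For the third, (b) and (7) give $\mathcal E((I-R_{l-1})f_l)\le N^{-2}\int_{p_{l-1}}^{p_l}L$. So the third sum has energy at most $N^{-1}\int_{t/2}^tL$.

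Summing over $j$ and using (6) and (12), we obtain $\mathbb E\sum_j\mathcal E(\epsilon_j)\lesssim m/N$. Therefore
$$\mathbb E\,\Big|\sum_j\mathcal E(d_{j-k},\epsilon_j)\Big|\lesssim m/\sqrt N\le2^{-k/16}m. \tag{14}$$

**Step 4: the bounded part.** By (d), $|\beta_{j,i}|\le N^3/\sqrt t$ for every pixel. Outside $Z$ we have $\beta_{j,i}=r_i(p_0)-r_i(p_N)$. Hence, both on and outside $Z$,
$$t\,|\beta_{j,i}|^2\le N^6\sum_{l=0}^N\min\{1,p_l|r_i(p_l)|^2\}.$$
Also $\mathcal E(d_{j-k},\beta_j)=\langle\int_{\tau_{j-k-1}}^{\tau_{j-k}}F,\beta_j\rangle$. By (7) and Cauchy–Schwarz,
$$\Big|\sum_j\mathcal E(d_{j-k},\beta_j)\Big|^2\le m\,2^{-k}\sum_{i,j}v_i(\tau_{j-k-1})\,\tau_j|\beta_{j,i}|^2 .$$
Since $v_i(\tau_{j-k-1})\le v_i(2^{-k-1}p_l)$, (12) bounds the expectation of the right side by a constant times
$$m\,2^{-k}N^7\sum_i\int_0^Tv_i(2^{-k-1}p)\min\{1,p|r_i(p)|^2\}\,\frac{dp}p .$$

Split this integral into intervals $[q/2,q]$ with $q=T,T/2,\dots$, and put $q'=2^{-k-2}q$. Since $\min\{1,a\}\le2(1-\exp(-2a))$, each piece is at most
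$$v_i(q')\min\Big\{1,\int_{q'}^q|r_i|^2\Big\}\le2\big(v_i(q')-v_i(q)\big).$$
These bounds telescope to at most $2(k+2)m_i$. Thus
$$\mathbb E\,\Big|\sum_j\mathcal E(d_{j-k},\beta_j)\Big|^2\lesssim k\,2^{-k}N^7m^2\lesssim k\,2^{-k/8}m^2 .$$
Together with (14), this proves (13). ∎

### B.3 Completion of the proof

Define
$$\mathrm{OPT}_T=\min_\theta\Big\{\|\theta-\theta_0\|^2+\sum_i\min\{1,T|x_i-G_i(\theta)|^2\}\Big\}\le\mathrm{OPT}.$$
Since $\mathcal E(Jh)\le\|h\|^2$, Lemmas 1 and 2 give
$$m(T)\le1100\,\mathrm{OPT}_T,\qquad\|\theta(T)-\theta_0\|^2\lesssim\mathrm{OPT}_T. \tag{15}$$
This proves (iii).

By (6) and (15), $T\,\Phi_{1/T}(\theta(T),M(T))\lesssim\mathrm{OPT}_T$. For all real $M$ and $a\ge0$ we have $|M|+a(1-M)^2\ge\frac14\min\{1,a\}$. Hence $\mathrm{OPT}_T\le4T\min\Phi_{1/T}$, which proves (i).

For convergence we use a Łojasiewicz argument. It applies to any generator for as long as $JJ^\top\succeq k_0I$ with $k_0>0$. The speed $V=(\|\dot\theta\|^2+\|\dot M\|^2)^{1/2}$ satisfies
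$$V^2\ge\sum_i\big(k_0v_i^2|r_i|^2+v_i|r_i|^4\big)\ge2\sqrt{k_0}\sum_i(v_i|r_i|^2)^{3/2}\ge2\sqrt{k_0/n}\,L^{3/2}.$$
While $L>0$, it follows that
$$-\tfrac d{dt}L^{1/4}=\frac{V^2}{2L^{3/4}}\ge\tfrac12(4k_0/n)^{1/4}\,V,$$
and the flow is stationary if $L=0$. With $L(t)\le n/(2t)$, we obtain
$$\int_t^\infty V\le C_1t^{-1/4},\qquad C_1=C_1(k_0,n). \tag{16}$$
So the flow converges, and $L=0$ at the limit. Every pixel with a nonzero residual therefore has $\hat M_i=1$, and $\|x-G(\hat\theta)\|_0\le m(\infty)$. Letting $T\to\infty$ in (15) proves (ii). ∎

## Appendix C: Proof of Theorem 3

**Perturbation.** Constants in this paragraph may depend on $K$ and $D$. Let $k_0=\lambda_{\min}(K)/2$ and $R=D+C_1+\sqrt n$. For small $\eta$, (5) gives $JJ^\top\succeq k_0I$ on the ball of radius $R$. The path length up to time $1$ is at most $\sqrt{L(0)/2}\le D$. By the argument for (16), the remaining length before any exit is at most $C_1$. So the flow stays in the ball, satisfies (16), and converges to a point with $L=0$.

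Compare it with the affine flow that has kernel $K$ and the same initial residual. The variables $(r,M,\int_0^tF)$ solve the same differential equation, except that $K$ is replaced by $JJ^\top=K+O(\eta)$. On any fixed interval $[0,t_1]$, Grönwall's inequality shows that the two solutions differ by $O_{t_1}(\eta)$. On that interval we also have
$$\theta(t)-\theta_0=J(\theta_0)^\top\int_0^tF+O_{t_1}(\eta).$$
After $t_1$, each flow moves by at most $C_1t_1^{-1/4}$. Choose $t_1$ large and then $\eta$ small. This makes $m(T)$ and $\|\theta(T)-\theta_0\|^2$ arbitrarily close to their affine counterparts, uniformly in $T$ and $x$.

Finally, any minimizer $\theta$ defining $\mathrm{OPT}_T$ for $G$ has $\|\theta-\theta_0\|^2\le n$. By (5),
$$\mathcal E(G(\theta)-G(\theta_0))\le\|\theta-\theta_0\|^2+O(\eta).$$
So the affine generator produces the same image at an extra cost of $O(\eta)$. Hence (15) holds for $G$ with an arbitrarily small additive error, and the deductions of Section B.3 apply.

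**Pyramid networks.** We use two published facts for a fixed finite set of unit inputs, as the width tends to infinity.

1. The tangent kernel at initialization converges in probability to $\psi(\langle\xi,\xi'\rangle)$ (Jacot et al., 2018; Yang, 2020). The function $\psi$ is built from dual activations by sums, products and compositions, and is a nonconstant power series with nonnegative coefficients (Daniely et al., 2016).
2. On any ball of fixed radius about $\theta_0$, the spectral norm of the parameter Hessian of $f_\theta(\xi)$ tends uniformly to zero in probability (Liu et al., 2020).

These give (5) with $K_{ij}=\psi(\langle\xi_i,\xi_j\rangle)$. Number the levels from coarsest to finest, and put $B_l=b_0^2+\dots+b_l^2$. Then $\langle\xi_i,\xi_j\rangle=B_l$, where $l$ is the finest level at which $i$ and $j$ share a square. So $K$ is the pyramid kernel with level weights $\gamma_0=\psi(B_0)>0$ and $\gamma_l=\psi(B_l)-\psi(B_{l-1})>0$.

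Such ultrametric kernels are Markov (Martínez et al., 1994). Indeed,
$$\mathcal E(f)=\min\Big\{\sum_q|h_q|^2/\gamma_q:\ \sum_qh_q\mathbf 1_q=f\Big\}.$$
In the variables $\phi_q=\sum_{q'\supseteq q}h_{q'}$, this minimizes a form of type (4) on the quadtree, with leaf values $f$. Eliminating an interior vertex preserves that type, by the star–mesh transformation. ∎

## Appendix D: Proofs of Propositions 1 and 2

**Proof of Proposition 1.** (i) Stationarity in $\theta$ gives $(1-M_i)^2r_i=0$ for every $i$. The derivative of the quadratic term in $M_i$ then vanishes, so $0\in\lambda\,\partial|M_i|$. Hence $M_i=0$ and $r_i=0$.

(ii) Take $G(\theta_0)=0$ and write $\partial\varphi(0)=[-\gamma,\gamma]$. The fitted image $\hat u$ is the unique minimizer of $\frac12\mathcal E(u)+\sum_i\varphi(x_i-u_i)$.

First let $x=a(1,-1,\dots,1,-1)$ with $a>\gamma$. By symmetry, $\hat u$ is a multiple of $x$. It differs from $x$, because $Qx=x\notin[-\gamma,\gamma]^n$. So all $n$ residuals are nonzero, while $\mathrm{OPT}\le a^2n$.

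Next let $x=a\mathbf 1$ with $a>\gamma(n+1)$. Then $\hat u=b\mathbf 1$ with $b/(n+1)\in\partial\varphi(a-b)$, which forces $b\ge\gamma(n+1)$. So $\mathcal E(\hat u)\ge\gamma^2n^2$, while $\mathrm{OPT}\le n$. The worst-case ratio is at least $\max\{\gamma^{-2},\gamma^2n\}\ge\sqrt n$.

(iii) Let $G(\theta)=\theta\,(1,\epsilon,\dots,\epsilon)$, with $\epsilon=1/(4n)$ and $\theta_0=0$. Let $x=(\frac14,0,\dots,0)$, so that $\mathrm{OPT}\le1$. Write $v$ for the common weight of pixels $2,\dots,n$, and put $b=(n-1)\epsilon^2$. Then $\dot r_1=-v_1r_1+bv\theta$. While $v_1\ge\frac12$,
$$\tfrac d{dt}r_1^2\le-v_1r_1^2+2b^2v\theta^2 .$$
By (7), $2\epsilon^2\int v\theta^2\le1$. Hence $\int v_1r_1^2\le\frac1{16}+b^2/\epsilon^2\le\frac18$, and so $v_1\ge\frac34$ for all time. Since $L\to0$, we get $\theta\to\frac14$. The limit has $n-1$ nonzero residuals. ∎

**Proof of Proposition 2.** Let $e=y-G(\theta)$ and $\Delta=\|\theta-\theta^*\|^2$. In our normalization, $\Delta(0)\le n_0$. While $n_0+m_{S^c}\le N$, the vector $v\mathbf 1_{S^c}$ is a convex combination of indicators $\mathbf 1_{\Lambda^c}$ with $|\Lambda|\le N$. Therefore $\|e\|^2\le\kappa L_{S^c}+\nu^2\Delta$, and
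$$\dot\Delta=-2\langle F,e\rangle\le-2L_{S^c}+\kappa L_S+\|e\|^2/\kappa\le-L_{S^c}+\kappa L_S+\nu^2\Delta/\kappa .$$
For $t\le T=\kappa/\nu^2$, Grönwall's inequality and $\int L_S\le n_0/2$ give
$$\Delta(t)+\int_0^tL_{S^c}\le3(n_0+\kappa n_0/2)\le4.5\,\kappa n_0 .$$
Thus $n_0+m_{S^c}\le10\kappa n_0<N$, and the estimates hold up to time $T$. By (6), $L(T)\le5\nu^2n_0$. Hence $\|e(T)\|^2\le10\kappa\nu^2n_0$, and undoing the normalization replaces $n_0$ by $B^2$. ∎
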